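# Strong stationarity in equilibrium problems with equilibrium constraints: a counterexample, the exact missing hypothesis, and a short proof

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C30, 90C33, 49J53.

*Key words and phrases.* EPEC, strong stationarity, strong regularity, linear independence, electricity spot market.

**Abstract.** A preprint of Henrion, Outrata and Surowiec asserts that solutions of an equilibrium problem with equilibrium constraints (EPEC) with unconstrained leaders are strongly stationary whenever the lower level is strongly regular and has independent constraint gradients. We show that this is false as stated. With one further rank condition, the known MPEC linear independence condition, the conclusion follows in a few lines from the inverse function theorem. Under the original assumptions, this condition is also necessary for the conclusion to hold for all smooth objectives. The preprint's stationarity conditions for an uncongested electricity market with positive bids and small or zero losses remain true, and we prove them directly.

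## 1 Introduction

The subject of this note is the main theorem of Henrion, Outrata and Surowiec [6, Th. 3.1]. It concerns $n$ leaders with strategies $x=(x_1,\dots,x_n)$, who solve the coupled problems

$$\min_{x_i,z}\ \{f_i(x,z)\mid 0\in F(x,z)+N_\Xi(z)\}\qquad(i=1,\dots,n).\tag{1}$$

Here $f_i$ and $F$ are $C^1$, and $N_\Xi$ is the normal cone to $\Xi=\{z\in\mathbb R^l\mid A(z)\le0\}$, where $A:\mathbb R^l\to\mathbb R^p$ has convex $C^2$ components. A point $(\bar x,\bar z)$ is a (local) solution if, for each $i$, the pair $(\bar x_i,\bar z)$ (locally) solves the $i$-th problem with the other strategies held fixed. The theorem states that solutions are strongly stationary provided that $\nabla A(\bar z)$ is surjective and the lower-level multiplier system is strongly regular.

**That statement cannot be proved at full strength, because it is false** (Example 3.1). We prove its full conclusion under an additional rank condition. We then show that no weaker additional condition on the constraint data would suffice (Theorem 3.1).

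We claim no priority for noticing that a hypothesis is missing. A later paper by the same authors [7] asserts only an inner approximation of the relevant normal cone, exact under an extra assumption. Strong regularity alone is known to give the weaker M-stationarity conditions; see [9] for complementarity problems.

Our rank condition is MPEC-LICQ for the multiplier reformulation of (1). Its sufficiency is known from Scheel and Scholtes [13], and Flegel and Kanzow [3] gave an elementary proof from the Fritz John conditions. The proof below uses the active constraints as coordinates, a device familiar from critical point theory [8], and reads off the multipliers as partial derivatives. It needs no multiplier rule, auxiliary program or separation theorem. It also avoids the directional derivatives, calmness and normal cone calculus used in [6].

We have not found the necessity of the rank condition in the literature. Testing a qualification against all objectives goes back to Gould and Tolle [5]. For general complementarity constraints, conditions weaker than MPEC-LICQ can ensure strong stationarity [1, 4, 10]. Theorem 3.1 shows that no such gain is possible in the setting of [6].

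Section 2 fixes notation, and Section 3 contains the counterexample and the corrected theorem. Sections 4 and 5 are not needed for that theorem. They prove its spot market application [6, Cor. 6.1], where the rank condition can fail.

## 2 Notation and tools

We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, componentwise for vectors. Vectors indexed by a subset are extended by zeros when necessary. Put

$$\mathcal L(x,z,\lambda)=F(x,z)+\nabla A(z)^T\lambda ,$$

and let $(\bar x,\bar z,\bar\lambda)$ solve the multiplier system

$$0\in\begin{bmatrix}\mathcal L(x,z,\lambda)\\-A(z)\end{bmatrix}+N_{\mathbb R^l\times\mathbb R^p_+}(z,\lambda).\tag{2}$$

Define

$$I=\{k\mid A_k(\bar z)=0\},\qquad I_+=\{k\in I\mid\bar\lambda_k>0\},\qquad I_0=I\setminus I_+,$$

$$C=\nabla A_I(\bar z),\qquad H=\nabla_z\mathcal L(\bar x,\bar z,\bar\lambda),\qquad P_i=\nabla_{x_i}F(\bar x,\bar z).$$

The assumptions of [6] are the following, except that we impose the first on the active constraints only.

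**(A1)** $C$ is surjective.

**(A2)** System (2) is strongly regular at $(\bar x,\bar z,\bar\lambda)$ in the sense of Robinson [11]. That is, for $\xi$ near $0$, the inclusion

$$\xi\in\begin{bmatrix}H(z-\bar z)+\nabla A(\bar z)^T(\lambda-\bar\lambda)\\-A(\bar z)-\nabla A(\bar z)(z-\bar z)\end{bmatrix}+N_{\mathbb R^l\times\mathbb R^p_+}(z,\lambda)\tag{3}$$

has exactly one solution in a fixed neighbourhood of $(\bar z,\bar\lambda)$, and this solution is Lipschitz in $\xi$.

A point $(x,z)$ near $(\bar x,\bar z)$ is feasible for (1) if some $\lambda\in\mathbb R^I$ satisfies

$$\mathcal L(x,z,\lambda)=0,\qquad A_k(z)\le0,\quad\lambda_k\ge0,\quad\lambda_kA_k(z)=0\quad(k\in I).\tag{4}$$

Under (A1), the usual formula for $N_\Xi$ gives the converse as well, and $\lambda$ is unique.

For $(v,w)\in\mathbb R^l\times\mathbb R^I$, set

$$E_i(v,w)=(P_i^Tv,\ H^Tv+C^Tw).$$

We call $(\bar x,\bar z)$ *strongly stationary for leader $i$* if some $(v,w)$ satisfies

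$$\nabla_{x_i,z}f_i(\bar x,\bar z)+E_i(v,w)=0,\qquad(Cv)_{I_+}=0,\qquad(Cv)_{I_0}\ge0,\qquad w_{I_0}\ge0.\tag{S$_i$}$$

This is exactly the conclusion of [6, Th. 3.1], with $(v^i_1,v^i_2,v^i_3)=(v,w_{I_+},w_{I_0})$. The rank condition is

$$\mathcal N_i:=\{(v,w)\mid E_i(v,w)=0,\ (Cv)_{I_+}=0\}=\{0\}.\tag{R$_i$}$$

One textbook fact will be used, and only in the proof of necessity.

**Fact** ([12, Th. 6.11]). *Let $\bar y\in X\subset\mathbb R^\nu$, and suppose that $\langle c,y-\bar y\rangle\ge o(\|y-\bar y\|)$ as $y\to\bar y$ in $X$. Then there is a $C^1$ function on $\mathbb R^\nu$ that has gradient $c$ at $\bar y$ and attains its minimum over $X$ there.*

## 3 Strong stationarity and the rank condition

We first show that (A1) and (A2) are not enough.

**Example 3.1.** Take one leader, $x\in\mathbb R$, $z\in\mathbb R^2$, and

$$F(x,z)=(z_1-x,\ z_2-x),\qquad A(z)=-z,\qquad f_1(x,z)=3z_1-z_2-x.$$

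The feasible points are those with $z_1=z_2=x^+$, and on them $f_1=|x|$. So the origin is the unique solution. There $\bar\lambda=0$, $I_0=\{1,2\}$ and $H=\mathrm{Id}$, and $\nabla A=C=-\mathrm{Id}$ is surjective. For $\xi=(\xi',\xi'')$, the unique solution of (3) is $z=\max\{\xi',\xi''\}$, $\lambda=z-\xi'$. Thus every assumption of [6, Th. 3.1] holds. However, (S$_1$) requires

$$-1+v_2-w_2=0,\qquad v_2\le0,\qquad w_2\ge0,$$

which is impossible. Adding leaders with zero objectives and no influence on $F$ gives a counterexample for every $n$.

**Remark 3.1.** The error lies in the last chain of equalities in the proof of [6, Prop. 3.1]. It uses $M(U)\cap M(V)=M(U\cap V)$ for a linear map $M$ that need not be injective.

In the two propositions below we fix a leader $i$ and freeze the other strategies. We write $x,f,P,E,\mathcal N$ for $x_i,f_i,P_i,E_i,\mathcal N_i$. The first proposition is the entire proof of the corrected stationarity statement.

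**Proposition 3.1.** *Let $(\bar x,\bar z,\bar\lambda)$ solve (2). If $(\bar x,\bar z)$ locally solves the problem of leader $i$ and (R$_i$) holds, then (S$_i$) holds.*

*Proof.* For $\lambda\in\mathbb R^I$, let

$$G(x,z,\lambda)=\big(\mathcal L(x,z,\lambda),\ A_I(z),\ -\lambda_{I_0}\big).$$

At the reference point, $G=0$ and

$$\nabla G^T(v,w,u)=\big(E(v,w),\ Cv-u\big)\qquad(u\in\mathbb R^{I_0}).\tag{5}$$

This map is injective by (R$_i$). By the inverse function theorem, the components of $G$ can therefore be completed to a $C^1$ coordinate system centred at $(\bar x,\bar z,\bar\lambda)$.

Change one coordinate slightly and keep the others at zero. System (4) remains satisfied if we move an added coordinate in either direction. It also remains satisfied if we decrease $A_k$ or $-\lambda_k$ for one $k\in I_0$. Hence the partial derivatives of $f$ vanish in the added coordinates, and are nonpositive in the coordinates $A_k$ and $-\lambda_k$ with $k\in I_0$.

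Let $-(v,w,u)$ be the vector of partial derivatives of $f$ in the coordinates $G$. Then $w_{I_0}\ge0$ and $u\ge0$. By the chain rule and (5),

$$(\nabla f,\,0)+\big(E(v,w),\ Cv-u\big)=0.$$

This is (S$_i$). $\square$

Strong regularity played no part in this proof. It enters the converse through the next lemma, an adaptation of the classical sign-reversal argument for P-matrices [2, Sect. 3.3].

**Lemma 3.1.** *Assume (A2). If $0\ne(v,w)\in\mathcal N$, then $(Cv)_jw_j<0$ for some $j\in I_0$.*

*Proof.* Suppose not, and put $c=Cv+w$. Then $Cv=Tc$ and $w=(\mathrm{Id}-T)c$ for some diagonal matrix $T$ with entries $t_k\in[0,1]$ that vanish on $I_+$. So $(v,c)$ is a nonzero left null vector of the square matrix

$$\begin{pmatrix}H&C^T\\(\mathrm{Id}-T)C&-T\end{pmatrix}.$$

Take a nonzero right null vector $(h,\mu)$ and put $s=-Ch$. Then $Hh+C^T\mu=0$ and $(1-t_k)s_k+t_k\mu_k=0$. In particular, $s_{I_+}=0$ and $s_k\mu_k\le0$ for all $k\in I$.

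Consequently, for $\varepsilon>0$, the vector $s^+$ is complementary to $\bar\lambda+\varepsilon\mu^+$, and $s^-$ is complementary to $\bar\lambda+\varepsilon\mu^-$. For small $\varepsilon$ the constraints outside $I$ remain slack, so the two distinct points

$$(\bar z+\varepsilon h,\ \bar\lambda+\varepsilon\mu^+)\qquad\text{and}\qquad(\bar z,\ \bar\lambda+\varepsilon\mu^-)$$

both solve (3) with $\xi=\varepsilon(C^T\mu^-,-s^-)$. This contradicts (A2). $\square$

**Proposition 3.2.** *Assume (A1) and (A2). If (R$_i$) fails, then there is a $C^1$ objective for which $(\bar x,\bar z)$ globally solves the problem of leader $i$ but (S$_i$) fails.*

*Proof.* Choose a nonzero $(v,w)\in\mathcal N$ for which the set

$$J(v,w)=\{k\in I_0\mid(Cv)_k<0\ \text{ or }\ w_k<0\}$$

has the fewest elements. Put $u=Cv$. By Lemma 3.1, there is $j\in J(v,w)$ with $u_jw_j<0$. Define $a,b\in\mathbb R^{I_0}$ by

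$$(a_k,b_k)=(u_k^-,w_k^-)\quad(k\ne j),\qquad(a_j,b_j)=-(u_j^+,w_j^+)\ne(0,0).$$

By (A1), the equation $\nabla A_I(z)\mathcal L(x,z,\lambda)=0$ defines a $C^1$ function $\lambda(x,z)\in\mathbb R^I$ near $(\bar x,\bar z)$. At feasible points it is the multiplier in (4). Its Jacobian at $(\bar x,\bar z)$ is $-(CC^T)^{-1}C\,[P\ \ H]$. Thus the function

$$g(x,z)=a^T\lambda(x,z)-b^TA_I(z)$$

vanishes at $(\bar x,\bar z)$ and has gradient $-E(v^0,b)$ there, where $v^0=C^T(CC^T)^{-1}a$.

We show first that this is the gradient of an objective minimized at $(\bar x,\bar z)$. At nearby feasible points we have $\mathcal L=0$ and $A_{I_+}=0$. Therefore

$$\varphi:=\sum_{k\in I_0}(w_kA_k-u_k\lambda_k)=\langle(v,w,u_{I_0}),G\rangle=o(\|(x,z)-(\bar x,\bar z)\|),$$

because $\nabla G^T(v,w,u_{I_0})=0$ by (5). Compare $g$ and $\varphi$ term by term.

- For $k\ne j$, the $k$-th term of $g$ is nonnegative and is at least the $k$-th term of $\varphi$.
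- Since $\lambda_jA_j=0$, the $j$-th term of $g$ equals $\min\{0,\ w_jA_j-u_j\lambda_j\}$.

Hence $g\ge\min\{0,\varphi\}$ at these points. The Fact of Section 2 gives a $C^1$ function $f$, minimized over the feasible set at $(\bar x,\bar z)$, with $\nabla f(\bar x,\bar z)=-E(v^0,b)$.

Suppose that $(v',w')$ satisfies (S$_i$) for this $f$. Then $(\tilde v,\tilde w)=(v'-v^0,\ w'-b)$ lies in $\mathcal N$, and

$$(C\tilde v)_k\ge-a_k,\qquad\tilde w_k\ge-b_k\qquad(k\in I_0).$$

Both lower bounds are zero for $k\notin J(v,w)$. For $k=j$, both are nonnegative and one is positive. So $(\tilde v,\tilde w)\ne0$ and $J(\tilde v,\tilde w)\subset J(v,w)\setminus\{j\}$, contrary to the choice of $(v,w)$. $\square$

Together, the two propositions determine exactly when the assertion of [6] is valid.

**Theorem 3.1.** *Let $(\bar x,\bar z,\bar\lambda)$ solve (2), and assume (A1) and (A2). The following are equivalent.*

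1. *(R$_i$) holds for $i=1,\dots,n$.*
2. *For all $C^1$ objectives $f_1,\dots,f_n$ that make $(\bar x,\bar z)$ a local solution of (1), condition (S$_i$) holds for $i=1,\dots,n$.*

*The implication from 1 to 2 does not require (A1) or (A2).*

*Proof.* If 1 holds, apply Proposition 3.1 to each leader. If (R$_i$) fails, give leader $i$ the objective from Proposition 3.2 and give every other leader the zero objective. $\square$

**Remark 3.2.** Under (A1), condition (R$_i$) holds whenever $\nabla_{x_i}F(\bar x,\bar z)$ is surjective. Under (A2), it holds whenever $I_0=\emptyset$, by Lemma 3.1. On the other hand, $\nabla G$ has $l+\#I+\#I_0$ rows and rank at most $\operatorname{rank}P_i+l+\#I$. So (R$_i$) forces $\#I_0\le\operatorname{rank}P_i$.

## 4 The spot market model and its structure

In the market of [6], one generator sits at each of the $N>1$ nodes of a connected oriented graph with incidence matrix $B$. The demand is $d$, and an edge flow $y$ causes the loss $L_j(y)=\frac12\sum_e|B_{je}|\rho_ey_e^2$ at node $j$. Generator $i$ bids $x_i=(\alpha_i,\beta_i)$. The system operator minimizes $\sum_j(\alpha_jq_j+\beta_jq_j^2)$ subject to

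$$d+L(y)-q-By\le0,\qquad-q\le0,\qquad-\hat y\le y\le\hat y.$$

The resulting EPEC has $z=(q,y)$ and

$$F=(\alpha+2[\operatorname{diag}\beta]q,\ 0),\qquad f_i=(\gamma_i-\alpha_i)q_i+(\delta_i-2\beta_i)q_i^2.$$

In the *lossless model*, $y$ is omitted and the constraints are $\mathbf 1^Td-\mathbf 1^Tq\le0$ and $-q\le0$.

As in [6], we consider local solutions with positive bids, nonzero production, no congestion and small losses. Precisely, we assume

$$\bar\alpha>0,\quad\bar\beta>0,\quad\bar q\ne0,\qquad|\bar y_e|<\hat y_e,\quad\rho_e>0,\quad\rho_e|\bar y_e|<1\quad\text{for all }e.\tag{6}$$

The conditions on edges are dropped in the lossless model. Since $P_i$ has rank one, (R$_i$) fails as soon as $\#I_0\ge2$, and a separate argument is needed. We treat the model with losses first.

Slater's condition holds (take $q$ large), so multipliers exist. Let $\pi$ be the multiplier of the demand constraints, that is, the vector of nodal prices. The operator's optimality conditions in $q$ and $y$ are

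$$q_j=\frac{(\pi_j-\alpha_j)^+}{2\beta_j},\tag{7}$$

$$\pi_k(1-\rho_ey_e)=\pi_j(1+\rho_ey_e)\quad\text{for each edge $e$ from $j$ to $k$}.\tag{8}$$

At a producing node, (7) determines a positive price. By (6), (8) and connectedness, $\bar\pi$ is then unique and positive. So all demand constraints belong to $I_+$, while $I_0$ consists of the constraints $-q_j\le0$ with $\bar\pi_j=\bar\alpha_j$.

For $\pi$ near $\bar\pi$, equation (8) defines a smooth flow $y(\pi)$. Put

$$Q(\pi)=d+L(y(\pi))-By(\pi).$$

The pair $(Q(\pi),y(\pi))$ solves the lower level whenever $q=Q(\pi)$ satisfies (7).

Let $K=B-\nabla L(\bar y)$ and $D=\sum_j\bar\pi_j\nabla^2L_j$, so that $D$ is diagonal and positive definite. Differentiating (8) gives $\nabla y(\bar\pi)=D^{-1}K^T$, and hence

$$\nabla Q(\bar\pi)=-\Lambda,\qquad\Lambda:=KD^{-1}K^T.$$

Each column of $K$ has exactly two nonzero entries, of opposite signs, and $K^T\bar\pi=0$. Therefore $\Lambda$ is positive semidefinite with kernel $\mathbb R\bar\pi$. Its off-diagonal entries are negative for adjacent nodes and zero otherwise.

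Fix a generator $i$. For $\theta\in[0,1]$ and $j\ne i$, define the supply slopes

$$\sigma_j(\theta)=\frac1{2\bar\beta_j}\cdot\begin{cases}1&\text{if }\bar\pi_j>\bar\alpha_j,\\ \theta&\text{if }\bar\pi_j=\bar\alpha_j,\\0&\text{if }\bar\pi_j<\bar\alpha_j.\end{cases}$$

The next lemma is the usual discrete maximum principle.

**Lemma 4.1.** *Under (6), the system*

$$\psi_i=1,\qquad(\Lambda\psi)_j+\sigma_j(\theta)\psi_j=0\quad(j\ne i)$$

*has a unique solution $\psi(\theta)$. It is positive and continuous in $\theta$, and*

$$r(\theta):=(\Lambda\psi)_i\ \ge\ \sum_{j\ne i}\sigma_j\psi_j^2.$$

*Proof.* The form $\psi^T\Lambda\psi+\sum_{j\ne i}\sigma_j\psi_j^2$ is positive definite on $\{\psi_i=0\}$. So the system is nonsingular, and its solution is continuous in $\theta$. This solution is the unique minimizer of the form on $\{\psi_i=1\}$. The minimum value is $r(\theta)$, which gives the inequality.

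Replacing $\psi$ by $|\psi|$ does not increase the form, so $\psi\ge0$. If $\psi_j=0$, the $j$-th equation forces $\psi$ to vanish at all neighbours of $j$. By connectedness, this contradicts $\psi_i=1$. $\square$

**Lemma 4.2.** *At a local solution satisfying (6), put $m=\bar\pi_i-\gamma_i-2\delta_i\bar q_i$.*

1. *If $\bar q_i>0$, then $m>0$ and $mr(\theta)=\bar q_i$ for some $\theta\in[0,1]$.*
2. *If $\bar\pi_i=\bar\alpha_i$, then $\gamma_i\ge\bar\alpha_i$.*

*Proof.* For $\theta\in\{0,1\}$, the implicit function theorem gives a $C^1$ curve $\pi(t)$ through $\bar\pi$ with

$$\pi_i=\bar\pi_i+t,\qquad Q_j(\pi)=\bar q_j+\sigma_j(\theta)(\pi_j-\bar\pi_j)\quad(j\ne i).$$

Put $q(t)=Q(\pi(t))$. Then $\pi'(0)=\psi(\theta)>0$ and $q_i'(0)=-r(\theta)$.

Take $t$ small, with $t\ge0$ if $\theta=1$ and $t\le0$ if $\theta=0$. Every price moves in the direction of $t$, so (7) holds for all $j\ne i$ with unchanged bids. Provided that $q_i(t)\ge0$, it also holds for $i$ with the bid $(\pi_i-2\bar\beta_iq_i,\ \bar\beta_i)$. In both cases of the lemma, this bid equals $(\bar\alpha_i,\bar\beta_i)$ at $t=0$. Along this curve,

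$$f_i=(\gamma_i-\pi_i)q_i+\delta_iq_i^2,\qquad\frac{df_i}{dt}\Big|_{t=0}=mr(\theta)-\bar q_i.$$

If $\bar q_i>0$, both curves are feasible, so $mr(0)\le\bar q_i\le mr(1)$. Since $r$ is nonnegative and continuous, statement 1 follows.

If $\bar\pi_i=\bar\alpha_i$, then $\bar q_i=0$ and some other generator produces. Lemma 4.1 gives $r(0)>0$, so the curve with $\theta=0$ is feasible. Hence $mr(0)\le0$, that is, $\bar\alpha_i-\gamma_i\le0$. $\square$

**Remark 4.1.** Lemma 4.2 also holds in the lossless model, with $\psi=\mathbf 1$ and $r(\theta)=\sum_{j\ne i}\sigma_j(\theta)$. There all prices equal the single demand multiplier, which is positive by (7). The same proof applies to the explicit curve

$$\pi=\bar\pi+t\mathbf 1,\qquad q_j=\bar q_j+\sigma_jt\quad(j\ne i),\qquad q_i=\bar q_i-rt.$$

## 5 Strong stationarity in the spot market

We can now recover the conclusion of [6, Cor. 6.1] without the rank condition.

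**Proposition 5.1.** *In either market model, every local solution satisfying (6) is strongly stationary for every generator.*

*Proof.* Consider first the model with losses. Write $v=(v^q,v^y)$. Let $w^d$ be the part of $w$ belonging to the demand constraints. Let $w^q$ be the part belonging to the constraints $-q_j\le0$, with $w^q_j=0$ when $\bar q_j>0$. Put $\kappa=\gamma_i-\bar\alpha_i+2(\delta_i-2\bar\beta_i)\bar q_i$, and let $\mathbf e_i$ be the $i$-th unit vector. Then (S$_i$) consists of the equations

$$v^q_i=\bar q_i,\qquad\kappa\mathbf e_i+2[\operatorname{diag}\bar\beta]v^q=w^d+w^q,\tag{9}$$

$$Dv^y=K^Tw^d,\qquad v^q+Kv^y=0,\tag{10}$$

and the conditions

$$v^q_j=0\ \text{ if }\bar\pi_j<\bar\alpha_j,\qquad v^q_j\le0\le w^q_j\ \text{ if }\bar\pi_j=\bar\alpha_j.\tag{11}$$

If $\bar q_i=0$, take $v=0$, $w^d=0$ and $w^q=(\gamma_i-\bar\alpha_i)\mathbf e_i$. The only nontrivial sign condition is supplied by statement 2 of Lemma 4.2.

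If $\bar q_i>0$, take $\theta$ from statement 1 of that lemma and set

$$w^d=-m\psi,\qquad v^y=D^{-1}K^Tw^d,\qquad v^q=m\Lambda\psi,$$

$$w^q_i=0,\qquad w^q_j=m\psi_j(1-2\bar\beta_j\sigma_j)\quad(j\ne i).$$

Then (10) holds, and $w^q$ vanishes at producing nodes. Moreover, $v^q_i=mr(\theta)=\bar q_i$ and $v^q_j=-m\sigma_j\psi_j$ for $j\ne i$. Since $\kappa=-m-2\bar\beta_i\bar q_i$, equations (9) follow. Conditions (11) follow from $m>0$, $\psi>0$ and the definition of $\sigma_j$.

In the lossless model, (10) is replaced by the requirements that $w^d$ be a multiple of $\mathbf 1$ and that $\mathbf 1^Tv^q=0$. The case $\bar q_i=0$ is unchanged. If $\bar q_i>0$, use $\psi$ and $r$ from Remark 4.1, define $w^d$ and $w^q$ as above, and take $v^q_i=mr(\theta)$ and $v^q_j=-m\sigma_j$ for $j\ne i$. Both requirements then hold, as do (9) and (11). $\square$
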